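\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Imod}{I_{\mathrm m}}
\newcommand{\law}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{A Scaling Law for Model Information\\ Beyond Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model information is the mutual information between a trained generative model and one of its samples. Pai, Stan\v{c}evi\'c, Ma and Ambrogioni computed it for a linear diffusion model trained on standard Gaussian data, and built a scaling law on the resulting Marchenko--Pastur curve. We compute it to leading order for general data distributions, with arbitrary covariance and arbitrary dependence between coordinates, and for models whose covariance is a general spectral function of the sample covariance. Apart from uniform integrability of the squared norm, the only assumption is that a typical training point has no near-duplicate in the training set. For data with bounded norm and covariance this assumption is also necessary. For isotropic data we characterize exactly when the original curve is correct. The main step is to prove that the output law, averaged over training sets, is Gaussian up to $o(d)$ nats, even though one sample carries order $d$ nats about the training set.
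\end{abstract}

\section{Introduction}

A diffusion model that memorizes depends strongly on its training set, while models that generalize agree with each other across training sets \citep{kadkhodaie}. Pai et al.\ \citep{pai} measure this dependence by the \emph{model information}, the mutual information between the trained model and a noised sample from it. The form of their scaling law comes from one theorem \citep[Proposition C.1]{pai}. Let the data be $\mathcal N(0,I_d)$, let the model be the Gaussian with the sample covariance of $N$ training points, and let the added noise have variance $\rho$. As $N/d\to\eta$, the model information divided by $d$ tends to
\begin{equation}\label{eq:mp}
\mathcal I_\rho(\eta)=\frac12\Big[\log(1+\rho)-\int\log(\lambda+\rho)\,\mu_\eta(d\lambda)\Big],
\end{equation}
where $\mu_\eta$ is the Marchenko--Pastur law with mean $1$ and variance $1/\eta$.

The curve is then applied to images, which are neither Gaussian nor isotropic. Extending it requires more than a universality theorem for the spectrum. Model information is a difference of two entropies, and the spectrum gives only one of them. The other is the entropy of the output averaged over all training sets. For standard Gaussian data this average is a scale mixture of spherical Gaussians, and the proof in \citep{pai} rests on that identity. For other data it is a mixture with no symmetry. This leaves the question: \emph{for which data is there a scaling law for model information, and what is its form?}

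\paragraph{Our contributions.}
\begin{enumerate}
\item We show that, without near-duplicates, observing a generated sample does not change the posterior mean of the learned covariance to leading order. As a consequence, the averaged output law is nearly Gaussian (Section~\ref{sec:info}).
\item We obtain a deterministic formula for model information that holds for general data and general spectral learners (Theorem~\ref{thm:main}(i)). Bounded $(2+\delta)$-th moments of the standardized one-dimensional marginals are enough.
\item We prove that near-duplicates break the formula for bounded data (Theorem~\ref{thm:main}(ii)). For isotropic data we give a necessary and sufficient condition for \eqref{eq:mp} (Theorem~\ref{thm:iso}).
\end{enumerate}

\section{Linear Diffusion Models}\label{sec:setup}

For each $d$ let $x\in\mathbb R^d$ be a random vector with finite second moment $\Sigma=\E xx^\top$. It need not be centered. The training set $\mathcal D=(x_1,\dots,x_N)$ consists of independent copies of $x$. All limits are taken as $d\to\infty$ with $N/d\to\eta\in(0,\infty)$. Write
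\[
v=x/\sqrt N,\qquad v_\mu=x_\mu/\sqrt N,\qquad S=\sum_{\mu=1}^Nv_\mu v_\mu^\top .
\]
A prime on a random vector denotes an independent copy unless stated otherwise. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. A scalar added to a matrix stands for that multiple of $I_d$.

\paragraph{Learners.} Let $\mathcal G$ be the space of continuous $g:[0,\infty)\to\mathbb R$ for which $g(\lambda)/\lambda$ has a finite limit at infinity. A \emph{filter} is a nonnegative $f\in\mathcal G$, and the corresponding learned model is $\Phi=\mathcal N(0,f(S))$. The model of \citep{pai} is $f(\lambda)=\lambda$. Shrinkage and soft thresholding are also filters. So is the result of finitely many linear sampling steps from isotropic Gaussian noise with scores $y\mapsto-h(S)y$, for bounded continuous $h$. This includes linear scores trained with a ridge penalty or by gradient flow from zero with early stopping.

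\paragraph{Data.} We always assume uniform integrability of $|x|^2/d$:
\begin{equation}\tag{U}
\lim_{K\to\infty}\limsup_{d\to\infty}\frac1d\,\E\big[|x|^2\one\{|x|^2>Kd\}\big]=0 .
\end{equation}
This gives $\tr\Sigma=O(d)$ but allows $\|\Sigma\|$ to be of order $d$. We say that the data have \emph{no near-duplicates} if
\begin{equation}\tag{ND}
\frac1d\max_{2\le\mu\le N}\big|x_1^\top(1+\Sigma)^{-1}x_\mu\big|\longrightarrow0\quad\text{in probability.}
\end{equation}
The factor $(1+\Sigma)^{-1}$ discounts features shared by much of the data, such as a large mean.

Both conditions hold if $\tr\Sigma=O(d)$ and $\E|u\cdot x|^{2+\delta}\le c\,(u^\top\Sigma u)^{1+\delta/2}$ for all $u$, with fixed $c,\delta>0$. Indeed, Minkowski's inequality gives $\E|x|^{2+\delta}=O(d^{1+\delta/2})$, which implies (U). Markov's inequality with $u=(1+\Sigma)^{-1}x_1$ and a union bound then show that the left side of (ND) exceeds $\varepsilon$ with probability $O(d^{-\delta/2})$. This class contains all log-concave laws with $\tr\Sigma=O(d)$, and their finite mixtures with weights bounded below.

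For the converse only, we use one more condition:
\begin{equation}\tag{B}
\text{for some fixed $K$,}\quad\PP(|x|^2>Kd)\to0\quad\text{and $\Sigma$ has $o(d)$ eigenvalues above $K$.}
\end{equation}
The proofs reduce everything to \emph{bounded data}, meaning that for a constant $B\ge1$ we have $|v|^2\le B$ almost surely, $\|\Sigma\|\le B$ and $B^{-1}\le N/d\le B$. For bounded data the role of (ND) is played by the condition $\Delta=o(d)$, where
\[
\Delta=N^2\,\E(v\cdot v')^4\le B^2\tr\Sigma^2\le B^4d .
\]

\section{Model Information}\label{sec:info}

Fix $\rho>0$, put $C=f(S)+\rho$, and let $Y\mid\mathcal D\sim\mathcal N(0,C)$ be a noised sample from the model. Let $\bar p$ be the marginal law of $Y$. The model information is $\Imod^f(\rho)=I(\Phi;Y)=I(\mathcal D;Y)$. Since $Y$ has covariance $\E C$,
\begin{equation}\label{eq:split}
\Imod^f(\rho)=\tfrac12\big[\log\det\E C-\E\log\det C\big]-\KL\big(\bar p\,\|\,\mathcal N(0,\E C)\big).
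\end{equation}
We describe the bracket by a deterministic matrix-valued measure and then show that the last term is negligible.

\begin{proposition}\label{prop:omega}
For every $t>0$ there is a unique positive definite solution $Q_t$ of
\begin{equation}\label{eq:fixed}
Q_t^{-1}=t+\E\,\frac{xx^\top}{1+x^\top Q_tx/N}.
\end{equation}
There is a unique measure $\Omega$ on $[0,\infty)$, with positive semidefinite matrix values, such that $Q_t=\int(\lambda+t)^{-1}\Omega(d\lambda)$ for all $t>0$. Writing $\Omega(g)=\int g\,d\Omega$, we have $\Omega(1)=I_d$, $\Omega(\lambda)=\Sigma$, and
\begin{equation}\label{eq:var}
V(t):=\tr\Omega\big(\log(\lambda+t)\big)=\min_{Q\succ0}\Big\{N\,\E\log\Big(1+\frac{x^\top Qx}{N}\Big)+t\tr Q-\log\det Q-d\Big\}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:omega}.\end{proof}

The next result is the main tool. Write $\mathcal D_{-\mu}$ for the training set without $x_\mu$.

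\begin{proposition}\label{prop:cond}
Let the data be bounded with $\Delta=o(d)$. Let $W=W_d$ be any observation such that $I(x_\mu;W\mid\mathcal D_{-\mu})\le L$ for all $\mu$ and $d$, with $L$ fixed. Then for every $g\in\mathcal G$,
\[
\E\big\|\E[g(S)\mid W]-\Omega(g)\big\|_1=o(d).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:cond}.\end{proof}

For constant $W$ this is a deterministic equivalent of a familiar kind, and we claim no novelty for that case. What we need is that it survives conditioning. The observation may carry order $d$ nats, and $g(S)$ itself is typically at distance of order $d$ from $\Omega(g)$. Taking $W=Y$ gives the following.

\begin{proposition}\label{prop:gauss}
For bounded data with $\Delta=o(d)$ and a Lipschitz filter $f$, we have $\KL(\bar p\,\|\,\mathcal N(0,\E C))=o(d)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\section{Scaling Laws for General Data}\label{sec:laws}

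\subsection{The Scaling Law}

Define
\begin{equation}\label{eq:law}
\boxed{\ \law^f(\rho)=\tfrac12\Big[\log\det\Omega(f+\rho)-\tr\Omega\big(\log(f+\rho)\big)\Big].\ }
\end{equation}
We drop the superscript when $f(\lambda)=\lambda$. In that case $\law(\rho)=\frac12[\log\det(\Sigma+\rho)-V(\rho)]$, with $V$ given by the minimization \eqref{eq:var}.

\begin{theorem}\label{thm:main}
Assume \textup{(U)}.
\begin{enumerate}
\item[(i)] If \textup{(ND)} holds, then $\Imod^f(\rho)=\law^f(\rho)+o(d)$ for every filter $f$ and every $\rho>0$.
\item[(ii)] If \textup{(B)} holds and \textup{(ND)} fails, then $\liminf_d\,(\Imod(\rho)-\law(\rho))/d<0$ for all sufficiently large $\rho$.
\end{enumerate}
Under \textup{(U)} and \textup{(B)}, the law therefore holds at all noise levels if and only if \textup{(ND)} holds.
\end{theorem}
\begin{proof}See Appendices~\ref{app:gauss} and~\ref{app:converse}.\end{proof}

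\paragraph{Two competing effects.} Part (ii) does not follow from a failure of spectral universality, because near-duplicates move the two terms of \eqref{eq:split} in opposite directions. At high noise they raise the first term by about $\Delta/(8\rho^4)$. They also make $\bar p$ non-Gaussian, which subtracts at least about $3\Delta/(16\rho^4)$. The second effect is larger.

\begin{proposition}\label{prop:high}
For bounded data there is $c=c(B)$ such that, for all $d$ and all $\rho\ge8B$,
\[
\Imod(\rho)-\law(\rho)\le-\frac{\Delta}{16\rho^4}+c\Big(\frac d{\rho^5}+\frac1\rho\Big).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:converse}.\end{proof}

The sign can reverse at low noise. Let $x$ be uniform on $\{\pm\sqrt d\,e_i\}$ and $N=d$. Then $\law(\rho)/d=\mathcal I_\rho(1)$, which tends to $\frac12$ as $\rho\to0$. In that limit, thresholding $Y$ recovers the set of unused coordinates with a vanishing fraction of errors. This set has entropy $(0.658\ldots+o(1))d$, the constant being the binary entropy of $1/e$. So $\Imod$ exceeds $\law$ by order $d$ for small $\rho$.

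\subsection{Isotropic Data}

\begin{theorem}\label{thm:iso}
Assume \textup{(U)} and $\Sigma=I_d$. Then $\Imod(\rho)/d\to\mathcal I_\rho(\eta)$ for all $\rho>0$ if and only if
\[
\frac{|x|^2}d\to1\qquad\text{and}\qquad\frac1d\max_{2\le\mu\le N}|x_1\cdot x_\mu|\to0\qquad\text{in probability.}
\]
In that case $\Imod^f(\rho)/d\to\frac12\big[\log\int(f+\rho)\,d\mu_\eta-\int\log(f+\rho)\,d\mu_\eta\big]$ for every filter $f$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:iso}.\end{proof}

Standard Gaussian data satisfy both conditions, so this contains the theorem of \citep{pai}.

\paragraph{The Gaussian curve is the smallest.} Let $m_\eta(t)=\int(\lambda+t)^{-1}\mu_\eta(d\lambda)$. It satisfies \citep{bs}
\begin{equation}\label{eq:m}
m_\eta(t)^{-1}=t+\big(1+m_\eta(t)/\eta\big)^{-1}.
\end{equation}
So $Q_t=m_{N/d}(t)I_d$ when $x$ is uniform on the sphere of radius $\sqrt d$. For any other isotropic $x$, insert this matrix in \eqref{eq:var} and apply Jensen's inequality. This gives $\law(\rho)\ge d\,\mathcal I_\rho(N/d)$. Among isotropic data without near-duplicates, Gaussian data thus have asymptotically the least model information.

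\paragraph{Gradual transitions.} To fit a gradual transition, \citep{pai} average their curve over group sizes by constraining the learner to be block diagonal. The same form arises for an unconstrained learner. Split $\mathbb R^d$ into a fixed number of orthogonal subspaces of dimensions $d_j$ proportional to $d$. With fixed probability $\pi_j>0$, draw $x$ uniformly from the sphere of squared radius $n_j=d_j/\pi_j$ in the $j$-th subspace. Then $\Sigma=I_d$, and by \eqref{eq:m} the matrix $Q_t$ equals $m_{N/n_j}(t)$ on that subspace. Theorem~\ref{thm:main} gives
\[
\Imod(\rho)=\sum_j\pi_j\,n_j\,\mathcal I_\rho(N/n_j)+o(d).
\]

\section{Related work}

\paragraph{Memorization and generalization.} The mutual information between a training set and a generated sample was proposed by Yi et al.\ \citep{yi}. The closest work to ours is \citep{pai}, whose theorem is the only exact computation of it for linear models in the proportional regime that we know. Wang et al.\ \citep{wang} use deterministic equivalents to describe the mean and variance of linear denoisers across training sets. Latourelle-Vigeant et al.\ \citep{lazy} show that lazily trained kernel models generate approximately Gaussian samples given the training set, with a covariance that is a spectral function of $S$. This is one reason to allow general filters. Hunt et al.\ \citep{hunt} study a different information quantity for Bayesian denoisers.

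\paragraph{Random matrices.} Spectral universality is classical under concentration of quadratic forms \citep{bz,yaskov16}, and that hypothesis now also yields local laws \citep{ma}. Yaskov \citep{yaskov16} shows that norm concentration is necessary for the Marchenko--Pastur law, and later gives sufficient conditions under which quadratic forms need not concentrate \citep{yaskov24}. Equation \eqref{eq:fixed} has the form of the class-dependent equations of Louart and Couillet \citep{lc,louart}, with one class for each point. We follow them in solving it by contraction, and we use the standard leave-one-out method \citep{bs}. The objective in \eqref{eq:var} is a penalized version of those used in robust scatter estimation \citep{kt}. None of these results controls the entropy of $\bar p$.

\paragraph{Gaussian approximation.} For $f(\lambda)=\lambda$, Proposition~\ref{prop:gauss} is an entropic central limit theorem with as many dimensions as summands. Bounds that assume only bounded norms \citep{zhai} are trivial in this regime. Sharper bounds use a Poincar\'e inequality \citep{cfp}, which mixtures and discrete data need not satisfy. Eskenazis and Gavalakis \citep{eg} treat sums of independent Gaussian mixtures. For a nonlinear filter, $Y$ is not given as a sum of independent terms. We use the HSI inequality of Ledoux, Nourdin and Peccati \citep{lnp}. The splitting of an operator into a few large directions and a small remainder is borrowed from mean-field theory \citep{bm}.

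\section{Conclusion}

For linear diffusion models, a scaling law for model information does not need Gaussian data, independent coordinates or concentration of measure. It needs the absence of near-duplicates, and it then takes the form \eqref{eq:law}.

Our results are asymptotic at fixed $\rho>0$ and come with no rate. We do not know whether (B) can be removed from the converse for anisotropic data, or what replaces \eqref{eq:law} when near-duplicates are present. The theorems do not cover nonlinear networks.

\begin{thebibliography}{99}\small
\bibitem{bs} Z.~Bai and J.~W.~Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{bz} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist.\ Sinica} 18, 2008.
\bibitem{bm} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \emph{Probab.\ Theory Related Fields} 168, 2017.
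\bibitem{cfp} T.~Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.} 55, 2019.
\bibitem{eg} A.~Eskenazis and L.~Gavalakis. On the entropy and information of Gaussian mixtures. arXiv:2308.15997.
\bibitem{hunt} H.~Hunt, M.~Kamb and S.~Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
\bibitem{kadkhodaie} Z.~Kadkhodaie, F.~Guth, E.~Simoncelli and S.~Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. arXiv:2310.02557.
\bibitem{kt} J.~Kent and D.~Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann.\ Statist.} 19, 1991.
\bibitem{lazy} H.~Latourelle-Vigeant, S.~Chewi, A.-A.~Pooladian, J.~Sous and T.~Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
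\bibitem{lnp} M.~Ledoux, I.~Nourdin and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom.\ Funct.\ Anal.} 25, 2015.
\bibitem{louart} C.~Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
\bibitem{lc} C.~Louart and R.~Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.
\bibitem{ma} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{ns} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{pai} D.~Pai, D.~Stan\v{c}evi\'c, Y.~Ma and L.~Ambrogioni. Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans.\ Inform.\ Theory} 62, 2016.
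\bibitem{ps} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm.\ Math.\ Phys.} 16, 1970.
\bibitem{ssv} R.~Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions}, 2nd edition. De Gruyter, 2012.
\bibitem{wang} B.~Wang, J.~Zavatone-Veth and C.~Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.
\bibitem{yaskov16} P.~Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron.\ Commun.\ Probab.} 21, 2016; arXiv:1511.02711.
\bibitem{yaskov24} P.~Yaskov. Sufficient conditions for the Marchenko--Pastur theorem. \emph{Theory Probab.\ Appl.} 68, 2024.
\bibitem{yi} M.~Yi, J.~Sun and Z.~Li. On the generalization of diffusion model. arXiv:2305.14712.
\bibitem{zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. arXiv:1602.05565.
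\end{thebibliography}

\appendix

\section{The Deterministic Measure}\label{app:omega}

For $A\succeq0$ put
\[
H(A)=N\,\E\frac{vv^\top}{1+v^\top Av},\qquad T_t(A)=(t+H(A))^{-1}.
\]
The map $T_t$ preserves the semidefinite order, and $(t+\|\Sigma\|)^{-1}\preceq T_t(A)\preceq t^{-1}$.

\subsection{Proof of Proposition~\ref{prop:omega}}

\paragraph{The fixed point.} Let $q=\|\Sigma\|/(t+\|\Sigma\|)<1$. If $A_1\preceq\kappa A_2$ with $\kappa\ge1$, then $H(A_1)\succeq H(A_2)/\kappa$. For $0\le h\le\|\Sigma\|$,
\[
\frac{t+h/\kappa}{t+h}\ge1-q+\frac q\kappa\ge\kappa^{-q},
\]
so $T_t(A_1)\preceq\kappa^qT_t(A_2)$. Any two matrices in the image of $T_t$ are within a factor $1+\|\Sigma\|/t$ of each other. Hence for all $A_1,A_2\succeq0$,
\begin{equation}\label{eq:contract}
\|T_t^k(A_1)-T_t^k(A_2)\|\le t^{-1}\big((1+\|\Sigma\|/t)^{q^{k-1}}-1\big).
\end{equation}
Every orbit therefore converges to the unique fixed point $Q_t$.

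\paragraph{The measure.} A Stieltjes function has the form $b+\int_{[0,\infty)}(\lambda+t)^{-1}\sigma(d\lambda)$ with $b\ge0$ and $\sigma\ge0$, and this representation is unique. Such functions are closed under pointwise limits. A nonnegative function on $(0,\infty)$ is Stieltjes if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonpositive imaginary part on the upper half-plane \citep[Chapters 2 and 7]{ssv}.

Let $Q^{(0)}(t)=I_d/t$ and $Q^{(k+1)}(t)=T_t(Q^{(k)}(t))$. Suppose that $u^\top Q^{(k)}(t)u$ is Stieltjes for every $u\in\mathbb R^d$, and put $b_v(z)=1+v^\top Q^{(k)}(z)v$. If $\operatorname{Re}z>0$, then $\operatorname{Re}b_v\ge1$. If $\operatorname{Im}z>0$, then $\operatorname{Im}b_v\le0$ and $\operatorname{Im}(zb_v)\ge\operatorname{Im}z$. The lower half-plane follows by conjugation. So $1/b_v$ is locally bounded on the slit plane, uniformly in $v$, and $z+N\E[vv^\top/b_v(z)]$ is analytic there. Its real part is positive definite on the right half-plane, and its imaginary part is positive definite on the upper half-plane. Its inverse is therefore analytic on the slit plane, with negative definite imaginary part on the upper half-plane. This proves the same property for $Q^{(k+1)}$.

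In the limit, $u^\top Q_tu$ is Stieltjes. It lies between $|u|^2/(t+\|\Sigma\|)$ and $|u|^2/t$, so $b=0$ and $\sigma$ has mass $|u|^2$. Polarization gives $\Omega$, with $\Omega(1)=I_d$. Also,
\[
\Omega\Big(\frac{t\lambda}{\lambda+t}\Big)=t-t^2Q_t=H(Q_t)\,tQ_t\longrightarrow\Sigma\qquad(t\to\infty),
\]
so $\Omega(\lambda)=\Sigma$ by monotone convergence.

\paragraph{The variational formula.} The objective in \eqref{eq:var} is coercive on the positive definite cone, and its stationarity equation is \eqref{eq:fixed}. So $Q_t$ is its minimizer. The minimum is concave in $t$, with the continuous supergradient $\tr Q_t$. Both sides of \eqref{eq:var} thus have derivative $\tr Q_t$. Both equal $d\log t+o(1)$ as $t\to\infty$, since $tQ_t\to I_d$. \qed

\subsection{Approximation and Stability}

Put $\|g\|_*=\sup_\lambda|g(\lambda)|/(1+\lambda)$.

\begin{lemma}\label{lem:dense}
Both $\E\|g(S)\|_1$ and $\|\Omega(g)\|_1$ are at most $\|g\|_*(d+\tr\Sigma)$. The functions $c\lambda+\sum_jc_j/(\lambda+t_j)$, with finite sums and $t_j>0$, are $\|\cdot\|_*$-dense in $\mathcal G$. One can take $c=\lim g(\lambda)/\lambda$ when approximating $g$.
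\end{lemma}
\begin{proof}
The bounds follow from $\E S=\Omega(\lambda)=\Sigma$. The function $g-c\lambda$ is $o(\lambda)$, so it is a $\|\cdot\|_*$-limit of compactly supported continuous functions. The functions $1/(\lambda+t)$ span a uniformly dense subspace of $C_0[0,\infty)$, because a finite signed measure is determined by its Stieltjes transform.
\end{proof}

\begin{lemma}\label{lem:stable}
For bounded data and fixed $t$, if $A=A_d\succeq0$ satisfies $\|A-T_t(A)\|_1=o(d)$, then $\|A-Q_t\|_1=o(d)$.
\end{lemma}
\begin{proof}
We have
\[
\|T_t(A_1)-T_t(A_2)\|_1\le t^{-2}N\,\E\big[|v|^2\,v^\top|A_1-A_2|v\big]\le B^2t^{-2}\|A_1-A_2\|_1 .
\]
Hence $\|A-T_t^k(A)\|_1=o(d)$ for each fixed $k$. By \eqref{eq:contract}, $\|T_t^k(A)-Q_t\|_1/d\to0$ as $k\to\infty$, uniformly in $d$.
\end{proof}

\section{Reduction to Bounded Data}\label{app:reduce}

For a random matrix $C\succeq\rho$ with finite mean, write $I[C]=I(C;Y)$, where $Y\mid C\sim\mathcal N(0,C)$. We repeatedly use
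\begin{equation}\label{eq:logdet}
|\log\det C_1-\log\det C_2|\le\|C_1-C_2\|_1/\rho\qquad(C_1,C_2\succeq\rho).
\end{equation}
The first lemma is a form of the Wasserstein continuity of entropy \citep{pw}.

\begin{lemma}\label{lem:cont}
If $C_1,C_2\succeq\rho$ and $\E\|C_1-C_2\|_1\le\theta^2\rho d$ with $\theta>0$, then $|I[C_1]-I[C_2]|\le(\theta+\theta^2)d$.
\end{lemma}
\begin{proof}
Let $\xi,\xi_1,\xi_2$ be independent standard Gaussian vectors and $Z_i=(C_i-\rho)^{1/2}\xi$. The Powers--St{\o}rmer inequality $\|A_1^{1/2}-A_2^{1/2}\|_2^2\le\|A_1-A_2\|_1$ \citep{ps} gives $\E|Z_1-Z_2|^2\le\theta^2\rho d$. For $s\in(0,1)$ we may take $Y_1=U_1+U_2$, where
\[
U_1=Z_2+\sqrt{(1-s)\rho}\,\xi_1,\qquad U_2=Z_1-Z_2+\sqrt{s\rho}\,\xi_2 .
\]
These are independent given $(Z_1,Z_2)$. Using data processing, $h(U_1)\le h(Y_2)$, and the Gaussian channel capacity bound,
\[
h(Y_1)-\tfrac d2\log(2\pi e\rho)\le I(Z_2;U_1)+I(Z_1-Z_2;U_2)\le h(Y_2)-\tfrac d2\log(2\pi e(1-s)\rho)+\frac{\theta^2d}{2s}.
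\]
With $s=\theta/(1+\theta)$ and symmetry, $|h(Y_1)-h(Y_2)|\le(\theta+\theta^2/2)d$. By \eqref{eq:logdet} the conditional entropies differ by at most $\theta^2d/2$.
\end{proof}

For $K\ge1$, let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $K$, and let $r=\operatorname{rank}(1-\Pi)\le\tr\Sigma/K$. Define
\[
x^K=\Pi x\,\one\{|x|^2\le Kd\},\qquad\varepsilon_K=\frac1d\Big(r+\E\big[|x|^2\one\{|x|^2>Kd\}\big]\Big).
\]
An index $K$ marks quantities built from $x^K$, which is bounded data. By (U), $\lim_K\limsup_d\varepsilon_K=0$. If (B) also holds, then $\varepsilon_K\to0$ for some fixed $K$.

\begin{lemma}\label{lem:trunc}
There is a nondecreasing $\omega$ with $\omega(0+)=0$, independent of $K$ and $d$, such that
\[
|\Imod^f(\rho)-\Imod^{f,K}(\rho)|+|\law^f(\rho)-\law^{f,K}(\rho)|\le\omega(\varepsilon_K)\,d .
\]
\end{lemma}
\begin{proof}
Write $\varepsilon=\varepsilon_K$, and note that $\PP(|x|^2>Kd)\le\varepsilon$. The function $\omega$ may change from line to line.

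\emph{Resolvents.} The rank of $S-S^K$ is at most $2r$ plus the number of discarded points. Hence
\[
\E\|(S+t)^{-1}-(S^K+t)^{-1}\|_1\le(2r+N\varepsilon)/t .
\]
We show that $\|Q_t-Q^K_t\|_1$ obeys the same bound. Taking a trace in \eqref{eq:fixed} gives
\begin{equation}\label{eq:trace}
t\tr Q_t=d-N\,\E\frac{v^\top Q_tv}{1+v^\top Q_tv}.
\end{equation}
Let $\tilde Q$ be the fixed point for the data $\Pi x$. It has the form $Q^\circ+(1-\Pi)/t$ with $Q^\circ=\Pi Q^\circ\Pi$. On the range of $\Pi$, the matrix $Q^\circ$ is the inverse of the compression of $t+H(Q^\circ)$. The block inversion formula gives $T_t(Q^\circ)\succeq Q^\circ$, and iterating gives $Q_t\succeq Q^\circ$. By \eqref{eq:trace} for $x$ and for $\Pi x$, we get $\tr Q_t\le\tr\tilde Q=\tr Q^\circ+r/t$. Thus $\|Q_t-\tilde Q\|_1\le2r/t$.

Discarding points decreases $H$ and increases $T_t$, so $Q_t^K\succeq\tilde Q$. By \eqref{eq:trace} for $\Pi x$ and $x^K$, we get $\|Q_t^K-\tilde Q\|_1=\tr Q^K_t-\tr\tilde Q\le N\varepsilon/t$.

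\emph{Filters.} Both $\E\|\Pi(S-S^K)\Pi\|_1$ and $\|\Pi(\Sigma-\Sigma^K)\Pi\|_1$ are at most $\varepsilon d$. The function $g=\log(f+\rho)$ is $o(\lambda)$, so it can be approximated by resolvents alone. Lemma~\ref{lem:dense} now gives
\begin{equation}\label{eq:compress}
\E\|\Pi(f(S)-f(S^K))\Pi\|_1+\|\Pi(\Omega(f)-\Omega^K(f))\Pi\|_1+\|\Omega(g)-\Omega^K(g)\|_1\le\omega(\varepsilon)d .
\end{equation}

\emph{Discarded directions.} For $C\succeq\rho$ put $C^\flat=\Pi C\Pi+\rho(1-\Pi)$. The Schur complement of the $\Pi$-block of $C$ is at least $\rho$ and has trace at most $\tr C$. Therefore
\begin{gather*}
0\le\log\det C-\log\det C^\flat\le r\log\frac{\tr C}{r\rho},\\
0\le I[C]-I[C^\flat]=I\big(C;(1-\Pi)Y\mid\Pi Y\big)\le\frac r2\log\frac{\E\tr C}{r\rho}.
\end{gather*}
For the matrices $f(S)+\rho$ and $\Omega(f+\rho)$ and their truncated versions, the expected trace is $O(d)$, so these bounds are $O(\sqrt\varepsilon\,d)$. After replacing each matrix by its $\flat$ version, the claim follows from \eqref{eq:compress}, \eqref{eq:logdet} and Lemma~\ref{lem:cont}.
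\end{proof}

For a bounded random vector $w$ and a fixed matrix $A$,
\begin{equation}\label{eq:tensor}
\E(w^\top Aw')^4=\big\langle\E w^{\otimes4},A^{\otimes4}\,\E w^{\otimes4}\big\rangle\le\|A\|^4\,\E(w\cdot w')^4 .
\end{equation}

\begin{lemma}\label{lem:nd}
\textup{(ND)} implies $\Delta^K=o(d)$ for every $K$. Conversely, if $\varepsilon_K\to0$ and $\Delta^K=o(d)$ for some $K$, then \textup{(ND)} holds.
\end{lemma}
\begin{proof}
Let $z=(1+\Sigma)^{-1/2}v$, so that $N\E zz^\top\preceq I_d$. Put $w=z\one\{|x|^2\le Kd\}$ and $b=Kd/N$, so that $|w|^2\le b$. By \eqref{eq:tensor},
\[
\Delta^K\le(1+K)^4N\,\E\chi,\qquad\chi=N\,\E[(w\cdot w')^4\mid x]\le b^3 .
\]
With $p_\varepsilon=\PP(|z\cdot z'|>\varepsilon\mid x)$ we also have $\chi\le\varepsilon^2b+b^4Np_\varepsilon$. Condition (ND) says that $\E(1-p_\varepsilon)^{N-1}\to1$, so $Np_\varepsilon\to0$ in probability for each $\varepsilon>0$. Bounded convergence gives $\E\chi\to0$.

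For the converse, write $z=y+e$ with $y=\Pi w=(1+\Sigma)^{-1/2}v^K$. Then $\E|e|^2\le\varepsilon_Kd/N\to0$, and $z\cdot z'=y\cdot y'+y\cdot e'+e\cdot z'$. By \eqref{eq:tensor}, $N\E(y\cdot y')^4\le\Delta^K/N\to0$. Both $N\E(y\cdot e')^2$ and $N\E(e\cdot z')^2$ are at most $\E|e|^2$. Markov's inequality and a union bound give (ND).
\end{proof}

\section{What a Sample Reveals}

For $M\succeq0$ and nonnegative nondecreasing $g_1,g_2$, Chebyshev's association inequality gives
\begin{equation}\label{eq:assoc}
(u^\top g_1(M)u)(u^\top g_2(M)u)\le|u|^2\,u^\top g_1(M)g_2(M)u .
\end{equation}
Put $S_\mu=S-v_\mu v_\mu^\top$. For bounded data, expanding the power and using \eqref{eq:assoc} shows that $v_\mu^\top S^{k-1}v_\mu\le v_\mu^\top(S_\mu+B)^{k-1}v_\mu$. Summing over $\mu$ and taking expectations gives $\E\tr S^k\le B\,\E\tr(S+B)^{k-1}$. By induction,
\begin{equation}\label{eq:moments}
\E\tr S^k=O(d)\quad\text{for each fixed }k .
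\end{equation}

\subsection{Proof of Proposition~\ref{prop:cond}}\label{app:cond}

Fix $t>0$. Constants may depend on $B$, $L$ and $t$. Put
\[
G=(S+t)^{-1},\quad G_\mu=(S_\mu+t)^{-1},\quad\bar G=\E G_1,\quad a(v)=\frac1{1+v^\top\bar Gv},\quad\tilde Q=T_t(\bar G).
\]
The matrix $G_\mu-G$ has rank at most one and norm at most $1/t$.

\paragraph{Step 1: the denominators.} Let $G_{1\nu}$ be the resolvent with both $v_1$ and $v_\nu$ removed. The Sherman--Morrison formula gives $|v_1^\top(G_1-G_{1\nu})v_1|\le(v_1^\top G_{1\nu}v_\nu)^2$. Apply the Efron--Stein inequality given $v_1$, and then \eqref{eq:tensor} given $G_{1\nu}$:
\begin{equation}\label{eq:denom}
\E\big(v_1^\top(G_1-\bar G)v_1\big)^2\le\sum_{\nu\ge2}\E(v_1^\top G_{1\nu}v_\nu)^4\le\frac{\Delta}{t^4N}=o(1).
\end{equation}

\paragraph{Step 2: a test matrix that depends on $W$.} Let $A$ be the matrix sign of $\E[G\mid W]-\tilde Q$. It is a function of $W$ with $\|A\|\le1$, and
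\[
\E\|\E[G\mid W]-\tilde Q\|_1=\E\tr A(G-\tilde Q).
\]
Put $M=\tilde QAG$ and $M_\mu=\tilde QAG_\mu$. Then $\|M\|$, $\|M_\mu\|$ and $\|M-M_\mu\|_2$ are at most $t^{-2}$, and $M_\mu$ is a function of $(W,\mathcal D_{-\mu})$. Since $G-\tilde Q=G(H(\bar G)-S)\tilde Q$,
\[
\tr A(G-\tilde Q)=\langle H(\bar G),M\rangle-\sum_\mu\frac{v_\mu^\top M_\mu v_\mu}{1+v_\mu^\top G_\mu v_\mu},
\]
with the Frobenius inner product. By \eqref{eq:denom}, replacing the denominators by $1/a(v_\mu)$ costs $o(d)$ in expectation. We will show that
\begin{equation}\label{eq:goal}
\E\Big|\sum_\mu a(v_\mu)\,v_\mu^\top M_\mu v_\mu-\langle H(\bar G),M\rangle\Big|=o(d).
\end{equation}
The difficulty is that $M_\mu$ depends on $v_\mu$ through $W$.

\paragraph{Step 3: splitting $vv^\top$.} On $d\times d$ matrices, define the positive semidefinite operator
\[
\mathcal K(X)=N\,\E[\langle vv^\top,X\rangle vv^\top].
\]
It satisfies $\tr\mathcal K^2=\Delta$. Let $\delta=((\Delta+1)/d)^{1/2}\to0$, and let $\mathcal P$ project onto the eigenspaces of $\mathcal K$ with eigenvalue above $\delta$. Write $a(v)vv^\top=F(v)+R(v)$, where $F(v)=a(v)\mathcal P(vv^\top)$. Then, for every fixed $X$,
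\begin{equation}\label{eq:FR}
N\,\E\|F(v)\|_2^2\le\tr(\mathcal{PK})\le\Delta/\delta\le\delta d,\qquad N\,\E\langle R(v),X\rangle^2\le\delta\|X\|_2^2 .
\end{equation}
With $F_\mu=F(v_\mu)$ and $R_\mu=R(v_\mu)$, the expression in \eqref{eq:goal} equals
\begin{equation}\label{eq:four}
\sum_\mu\langle F_\mu,M_\mu-M\rangle+\Big\langle\sum_\mu F_\mu-N\E F(v),M\Big\rangle-\langle N\E R(v),M\rangle+\sum_\mu\langle R_\mu,M_\mu\rangle .
\end{equation}
Each of the first three terms is $O(\sqrt\delta\,d)$ in $L^1$, by \eqref{eq:FR} and the Cauchy--Schwarz inequality. For the first, use $\|M_\mu-M\|_2\le t^{-2}$; the bound holds with absolute values inside the sum. For the second, use independence of the $F_\mu$ and $\|M\|_2\le t^{-2}\sqrt d$. For the third, apply the second bound in \eqref{eq:FR} to each value of $M$.

\paragraph{Step 4: the information bound.} Let $\mathcal B=\{\mu:|\langle R_\mu,M_\mu\rangle|>\delta^{1/4}\}$. If $v_\mu$ were independent of $(W,\mathcal D_{-\mu})$, then \eqref{eq:FR} would give the event $\mu\in\mathcal B$ probability $O(\sqrt\delta)$. The relative entropy of the true joint law from this product law is
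\[
I(v_\mu;W,\mathcal D_{-\mu})=I(v_\mu;W\mid\mathcal D_{-\mu})\le L .
\]
For any two laws and any event, $P(E)\log(1/P'(E))\le\KL(P\|P')+\log2$. Hence $\PP(\mu\in\mathcal B)=O(1/\log(1/\delta))$, and $\E|\mathcal B|=o(d)$.

Indices outside $\mathcal B$ contribute at most $N\delta^{1/4}$ to the last term of \eqref{eq:four}. For the others, put $S_{\mathcal B}=\sum_{\mu\in\mathcal B}a(v_\mu)v_\mu v_\mu^\top$ and write
\[
\sum_{\mu\in\mathcal B}\langle R_\mu,M_\mu\rangle=\sum_{\mu\in\mathcal B}a(v_\mu)v_\mu^\top M_\mu v_\mu-\sum_{\mu\in\mathcal B}\langle F_\mu,M_\mu-M\rangle-\langle\mathcal P(S_{\mathcal B}),M\rangle .
\]
The first sum is at most $Bt^{-2}|\mathcal B|$ in absolute value, and the second was bounded in Step 3. Since $0\preceq S_{\mathcal B}\preceq S$ and $S_{\mathcal B}$ has rank at most $|\mathcal B|$, \eqref{eq:moments} gives
\[
\E\|\mathcal P(S_{\mathcal B})\|_2\le\E\|S_{\mathcal B}\|_2\le(\E|\mathcal B|)^{1/4}(\E\tr S^4)^{1/4}=o(\sqrt d).
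\]
So the third term is $o(d)$ in $L^1$. This proves \eqref{eq:goal}, and hence $\E\|\E[G\mid W]-\tilde Q\|_1=o(d)$.

\paragraph{Step 5: conclusion.} Jensen's inequality and $\|\E G-\bar G\|_1\le1/t$ give $\|\bar G-T_t(\bar G)\|_1=o(d)$. By Lemma~\ref{lem:stable}, $\|\tilde Q-Q_t\|_1=o(d)$. This proves the proposition for $g=1/(\lambda+t)$.

For $g=\lambda$, use the identity $S=t-t^2G+S^2G$ and $\|S^2G\|_1\le\tr S^2/t$:
\[
\E\|\E[S\mid W]-\Sigma\|_1\le t^2\,\E\|\E[G\mid W]-\E G\|_1+2\,\E\tr S^2/t .
\]
Divide by $d$, let $d\to\infty$, and then let $t\to\infty$. Lemma~\ref{lem:dense} extends the result to all of $\mathcal G$. \qed

\subsection{Proofs of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:main}(i)}\label{app:gauss}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $C_\mu=f(S_\mu)+\rho$, which is a function of $\mathcal D_{-\mu}$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, so $\|C-C_\mu\|_2\le\operatorname{Lip}(f)B$. Bounding relative entropy by its symmetrization,
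\[
I(x_\mu;Y\mid\mathcal D_{-\mu})\le\E\KL\big(\mathcal N(0,C)\,\|\,\mathcal N(0,C_\mu)\big)\le\tfrac12\E\tr\big[(C-C_\mu)C_\mu^{-1}(C-C_\mu)C^{-1}\big]\le\frac{\operatorname{Lip}(f)^2B^2}{2\rho^2}.
\]
So Proposition~\ref{prop:cond} applies with $W=Y$. With $\bar C=\E C$ and $X=\E[C\mid Y]-\bar C$, it gives $\E\|X\|_1=o(d)$. By \eqref{eq:moments}, $\E\|X\|_4^4=O(d)$. H\"older's inequality then gives
\[
\E\|X\|_2^2\le(\E\|X\|_1)^{2/3}(\E\|X\|_4^4)^{1/3}=o(d).
\]

We now use the HSI inequality \citep[Theorem 2.2]{lnp}. Let $\nu$ be a centered law with a smooth density, and let $\tau$ be a Stein kernel for it, meaning that $\int y\cdot\nabla\varphi\,d\nu=\int\langle\tau,\nabla^2\varphi\rangle\,d\nu$ for smooth test functions $\varphi$. Let $\mathsf S^2=\int\|\tau-I_d\|_2^2\,d\nu$, and let $\mathsf J$ be the Fisher information of $\nu$ relative to $\mathcal N(0,I_d)$. Then
\[
\KL(\nu\,\|\,\mathcal N(0,I_d))\le\tfrac12\mathsf S^2\log(1+\mathsf J/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathsf J}.
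\]
Take $\nu$ to be the law of $\bar C^{-1/2}Y$. Gaussian integration by parts given $\mathcal D$ shows that $\bar C^{-1/2}\E[C\mid Y]\bar C^{-1/2}$ is a Stein kernel. So $\mathsf S^2\le\rho^{-2}\E\|X\|_2^2=o(d)$. Since $Y$ contains independent noise of variance $\rho$, its Fisher information matrix is at most $I_d/\rho$. So $\mathsf J\le\tr\bar C/\rho=O(d)$. Relative entropy is invariant under the linear change of variables, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemmas~\ref{lem:trunc} and~\ref{lem:nd}, it suffices to treat bounded data with $\Delta=o(d)$ and then let $K\to\infty$. Positive parts of the approximants in Lemma~\ref{lem:dense} are Lipschitz filters, so these are $\|\cdot\|_*$-dense among filters. By Lemmas~\ref{lem:dense} and~\ref{lem:cont} and \eqref{eq:logdet}, both $\Imod^f/d$ and $\law^f/d$ are continuous in $f$ for this norm, uniformly in $d$. So we may assume that $f$ is Lipschitz.

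The last term of \eqref{eq:split} is $o(d)$ by Proposition~\ref{prop:gauss}. Apply Proposition~\ref{prop:cond} with constant $W$ to $f+\rho$ and to $\log(f+\rho)$. With \eqref{eq:logdet}, this shows that the first term of \eqref{eq:split} is $\law^f(\rho)+o(d)$.
\end{proof}

\section{Near-Duplicates Break the Law}\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Constants depend only on $B$. By \eqref{eq:split},
\begin{equation}\label{eq:gap}
\Imod(\rho)-\law(\rho)=\tfrac12\big[V(\rho)-\E\log\det(S+\rho)\big]-D(\rho),\qquad D(\rho)=\KL\big(\bar p\,\|\,\mathcal N(0,\Sigma+\rho)\big).
\end{equation}

\paragraph{The spectral term.} We use the expansion in noncrossing partitions \citep{ns}. For a partition $\pi$ of $\{1,\dots,k\}$, assign an independent copy of $v$ to each block. Let $u_j$ be the copy assigned to the block of $j$, and put
\[
M_\pi=N^{|\pi|}\,\E\big[u_1u_1^\top\cdots u_ku_k^\top\big],\qquad M_\emptyset=I_d .
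\]
Suppose $\pi$ is noncrossing and the block of $1$ has $j$ elements. The gaps after these elements carry noncrossing partitions $\pi_1,\dots,\pi_j$, and
\[
M_\pi=N\,\E\big[vv^\top M_{\pi_1}\cdots vv^\top M_{\pi_j}\big].
\]
By induction $\|M_\pi\|\le B^k$. There are at most $4^k$ noncrossing partitions of $k$ points, so the series $Z(s)=\sum_ks^k\sum_{\pi\in NC(k)}M_\pi$ converges for $|s|\le1/(8B)$, with $\|Z-I_d\|<1$. It is symmetric, because reversal preserves $NC(k)$. The recursion gives
\[
Z=I_d+sN\,\E\Big[\frac{vv^\top}{1-s\,v^\top Zv}\Big]Z .
\]
Thus $Z(-1/t)/t$ is a positive definite solution of \eqref{eq:fixed}, and it equals $Q_t$ for $t\ge8B$. Put $m_k=\sum_{\pi\in NC(k)}\tr M_\pi$. Integrating $V'(t)=\tr Q_t$ from infinity gives
\[
V(\rho)=d\log\rho+\sum_{k=1}^4\frac{(-1)^{k-1}m_k}{k\rho^k}+O(d/\rho^5).
\]
By Taylor's theorem and \eqref{eq:moments}, $\E\log\det(S+\rho)$ has the same expansion with $\E\tr S^k$ in place of $m_k$. For $k\le4$,
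\[
\E\tr S^k=\sum_\pi\frac{N(N-1)\cdots(N-|\pi|+1)}{N^{|\pi|}}\tr M_\pi=\sum_\pi\tr M_\pi+O(1),
\]
where the sums run over all partitions. The only crossing partition of at most four points is $\{13\}\{24\}$, and it has $\tr M_\pi=\Delta$. Therefore
\begin{equation}\label{eq:spectral}
V(\rho)-\E\log\det(S+\rho)=\frac\Delta{4\rho^4}+O\Big(\frac d{\rho^5}+\frac1\rho\Big).
\end{equation}

\paragraph{The non-Gaussian term.} For $t\ge\rho$, let $Y\mid S\sim\mathcal N(0,S+t)$ have density $\bar p_t$, and put $\Gamma=\Sigma+t$. De Bruijn's identity gives
\[
D'(t)=-\tfrac12J(t),\qquad J(t)=\E|\nabla\log\bar p_t(Y)+\Gamma^{-1}Y|^2 .
\]
Since $D\ge0$, we have $D(\rho)\ge\frac12\int_\rho^\infty J(t)\,dt$. We bound $J$ from below with a cubic test field. Let $u,u'$ be copies of $v$, independent of everything else, and define
\[
w(y)=N\,\E_u\big[u\,\big((u\cdot y)^3-3(u^\top\Gamma u)(u\cdot y)\big)\big].
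\]
Put $\alpha=u^\top(S-\Sigma)u$, $\alpha'=u'^\top(S-\Sigma)u'$ and $\beta=u^\top(S+t)u'$. Given $S$ and $u$, the variable $u\cdot Y$ is centered Gaussian with variance $u^\top\Gamma u+\alpha$. Integration by parts gives
\begin{align*}
\E\big[(\nabla\log\bar p_t(Y)+\Gamma^{-1}Y)\cdot\Gamma w(Y)\big]
&=N\,\E\big[(u\cdot Y)^4-6(u^\top\Gamma u)(u\cdot Y)^2+3(u^\top\Gamma u)^2\big]\\
&=3N\,\E\alpha^2=3\big(\Delta-\E(u^\top\Sigma u)^2\big)\ge3(\Delta-B^4).
\end{align*}
Given $(S,u,u')$, the cubic in $w(Y)$ is the third Hermite polynomial for the conditional variance plus $3\alpha(u\cdot Y)$. The covariance of $u\cdot Y$ and $u'\cdot Y$ is $\beta$. Orthogonality of Hermite polynomials gives
\[
\E|w(Y)|^2=N^2\,\E\big[(u\cdot u')(6\beta^3+9\alpha\alpha'\beta)\big].
\]
For the first part, note that $N^2\E(u^\top Su')^4\le B^2N\E|Su|^4\le B^4\E\tr S^4=O(d)$. Expanding $\beta=t\,u\cdot u'+u^\top Su'$ and using H\"older's inequality gives
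\[
N^2\,\E[(u\cdot u')\beta^3]=t^3\Delta+O(t^2d).
\]
For the second part, $N^2\E[(u\cdot u')^2\alpha'^2]\le B^2N\E\alpha^2=O(d)$. Also $|\alpha|\le u^\top(S+B)u$, so \eqref{eq:assoc} gives
\[
N^2\,\E[\alpha^2\beta^2]\le BN\,\E[\alpha^2\,u^\top(S+t)^2u]\le B^4\,\E\tr(S+B)^2(S+t)^2=O(t^2d).
\]
By the Cauchy--Schwarz inequality the second part is $O(td)$. Hence
\[
\E|\Gamma w(Y)|^2\le(t+B)^2\,\E|w(Y)|^2\le6t^5\Delta+O(t^4d).
\]
Now use $|a|^2\ge2\theta\,a\cdot b-\theta^2|b|^2$ with $b=\Gamma w(Y)$ and $\theta=1/(2t^5)$:
\[
J(t)\ge\frac{3\Delta}{2t^5}-O\Big(\frac d{t^6}+\frac1{t^5}\Big),\qquad\text{so}\qquad D(\rho)\ge\frac{3\Delta}{16\rho^4}-O\Big(\frac d{\rho^5}+\frac1{\rho^4}\Big).
\]
Insert this and \eqref{eq:spectral} into \eqref{eq:gap}, and use $\frac18-\frac3{16}=-\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $K$ with $\varepsilon_K\to0$. Since (ND) fails, Lemma~\ref{lem:nd} gives $c_0=\limsup_d\Delta^K/d>0$. By Lemma~\ref{lem:trunc} and Proposition~\ref{prop:high} applied to $x^K$,
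\[
\liminf_d\frac{\Imod(\rho)-\law(\rho)}d\le-\frac{c_0}{16\rho^4}+\frac c{\rho^5}.
\]
This is negative for all large $\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iso}}\label{app:iso}

For $\Sigma=I_d$, the second condition of the theorem is (ND).

\paragraph{The law under norm concentration.} Suppose $|x|^2/d\to1$ in probability. Then (B) holds with $K=2$, and $\varepsilon_2\to0$. Let $m=m_\eta(t)$. For the truncated data $x^K$,
\[
\Big\|H(mI_d)-\frac{I_d}{1+m/\eta}\Big\|_1\le\varepsilon_2d+2d\,\E\Big|\frac1{1+m|v|^2}-\frac1{1+m/\eta}\Big|=o(d).
\]
By \eqref{eq:m} and Lemma~\ref{lem:stable}, $\|Q^K_t-mI_d\|_1=o(d)$. Also $\|\Sigma^K-I_d\|_1=o(d)$. Lemma~\ref{lem:dense} gives $\|\Omega^K(g)-(\int g\,d\mu_\eta)I_d\|_1=o(d)$ for every $g\in\mathcal G$. With Lemma~\ref{lem:trunc}, this yields
\begin{equation}\label{eq:isolaw}
\frac{\law^f(\rho)}d\longrightarrow\frac12\Big[\log\int(f+\rho)\,d\mu_\eta-\int\log(f+\rho)\,d\mu_\eta\Big].
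\end{equation}
Sufficiency and the formula for general $f$ now follow from Theorem~\ref{thm:main}(i).

\paragraph{Norm concentration is necessary.} Suppose $\Imod(\rho)/d\to\mathcal I_\rho(\eta)$ for all $\rho$. Take any subsequence along which $|v|^2$ converges in law, to $\zeta$ say. By (U), $\E\zeta=1/\eta$. Since the training points are independent,
\[
\Imod(\rho)\ge N\,I(v_1;Y)=N\,\E\KL(P_{Y\mid v_1}\,\|\,P_Y).
\]
Fix a value $v_1=v$ with $0<|v|^2\le K$, and let $e=v/|v|$. Put $\sigma=\sum_{\mu\ge2}(e\cdot v_\mu)^2$ and $\sigma'=(e\cdot v')^2$, so that $\E\sigma\le1$ and $\E\sigma'=1/N$. The variable $e\cdot Y/\sqrt\rho$ is a centered Gaussian scale mixture. Its random variance is $1+(\sigma+|v|^2)/\rho$ under $P_{Y\mid v_1}$, and $1+(\sigma+\sigma')/\rho$ under $P_Y$.

Let $\gamma\sim\mathcal N(0,1)$, $\varphi(y)=\min(y^2,b)$ and $\psi(s)=\E\varphi(\sqrt s\,\gamma)$. The first two derivatives of $\psi$ are bounded on $[1,\infty)$, and the same is true with $\varphi^2$ in place of $\varphi$. With constants depending only on $b$ and $K$, the two means of $\varphi(e\cdot Y/\sqrt\rho)$ therefore differ by
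\[
|v|^2\psi'(1)/\rho+O\big(\rho^{-2}+(N\rho)^{-1}\big),
\]
and its variance under $P_Y$ is $\Var\varphi(\gamma)+O(1/\rho)$. Apply the Donsker--Varadhan inequality with the bounded test function $|v|^2\varphi(e\cdot Y/\sqrt\rho)/(2\rho)$. For $\rho\ge1$ this gives
\[
\rho^2\,\KL(P_{Y\mid v_1}\,\|\,P_Y)\ge|v|^4\Big(\frac{\psi'(1)}2-\frac{\Var\varphi(\gamma)}8\Big)-O\Big(\frac1\rho+\frac1N\Big).
\]
As $b\to\infty$, we have $\psi'(1)=\frac12\E[\varphi(\gamma)(\gamma^2-1)]\to1$ and $\Var\varphi(\gamma)\to2$, so the bracket tends to $\frac14$. Average over $v$, and let $d$, $\rho$, $b$ and $K$ tend to infinity in that order. We obtain
\[
\frac{\E\zeta^2}4\le\lim_{\rho\to\infty}\frac{\rho^2\,\mathcal I_\rho(\eta)}\eta=\frac1{4\eta^2},
\]
because $\mu_\eta$ is compactly supported with variance $1/\eta$. Thus $\E\zeta^2\le(\E\zeta)^2$, and $\zeta=1/\eta$ almost surely. The laws of $|v|^2$ are tight and the subsequence was arbitrary, so $|x|^2/d\to1$ in probability.

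\paragraph{Condition (ND) is necessary.} We now know that (B) and \eqref{eq:isolaw} hold. So $\Imod(\rho)-\law(\rho)=o(d)$ for every $\rho>0$, and Theorem~\ref{thm:main}(ii) gives (ND). \qed

\end{document}
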